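\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\title{\LARGE A Short Proof of the Abbaszadeh--Marquez Observer Theorem for One-Sided Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbaszadeh and Marquez gave four inequalities that guarantee convergence of a state observer when the nonlinearity is one-sided Lipschitz and quadratically inner-bounded. We give a short, self-contained proof of their theorem under the same hypotheses. The Lyapunov matrix is scaled to have norm one and is then compared with the identity. One application of the Cauchy--Schwarz inequality and one of $2ab\le a^2+b^2$ do the rest. The proof gives exponential decay of the estimation error while the state and its estimate remain in the region where the two assumptions hold, and globally when they hold globally. It also shows that two of the four inequalities can be replaced by a single weaker one.
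\end{abstract}

\section{Introduction}

Quadratic Lyapunov functions have been used to certify nonlinear observers since the work of Thau \cite{Thau}. For a Lipschitz nonlinearity, the nonlinear term in the Lyapunov derivative is estimated by a product of norms, and the gain is chosen so that the linear term outweighs it \cite{Raghavan,Rajamani}. Such an estimate discards the sign of the nonlinear term. The one-sided Lipschitz condition, familiar from the theory of stiff differential equations \cite{Hairer}, keeps that sign. Hu \cite{Hu} applied a weighted version of it to observers.

The unweighted condition bounds a Euclidean inner product, whereas the Lyapunov derivative contains an inner product weighted by the Lyapunov matrix $P$. Abbaszadeh and Marquez \cite{AM2010,AM} connected the two by adding a second assumption, quadratic inner-boundedness. Their main result, \cite[Theorem 1]{AM}, is a stability criterion consisting of four inequalities. Its proof splits the weighted product into three weighted squares and estimates each of them. Zhang et al.\ \cite{ZhangLMI,ZhangRiccati} later treated the same systems by linear matrix inequalities (LMIs) and Riccati inequalities with free multipliers. Nugroho et al.\ \cite{Nugroho} showed that a quadratically inner-bounded function is always Lipschitz. The benefit of the two assumptions therefore lies in the sign information carried by their constants.

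This paper gives a simpler proof of \cite[Theorem 1]{AM}, at full strength. After scaling $P$ to have norm one, we replace it by the identity in the nonlinear term, at a cost controlled by the single number $\delta=\|P-I\|$. The proof is then one chain of scalar inequalities. It needs no expansion into weighted squares, no inequality for the eigenvalues of a sum, and no block matrix or Schur complement. It also explains the two eigenvalue conditions of the theorem: they place $\delta$ between two numbers, and stability requires only that those two numbers be in the right order.

Section II states the assumptions and Section III introduces the observer. Section IV contains the proof, a comparison with earlier arguments, and the LMI corollary. Section V gives two examples.

\section{Mathematical Preliminaries and Problem Statement}

We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm it induces. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$, and inequalities between symmetric matrices refer to their quadratic forms. For $P>0$, let $\kappa(P)=\lambda_{\max}(P)/\lambda_{\min}(P)$.

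The plant is
\begin{equation}
\dot x=Ax+\Phi(x,u),\qquad y=Cx, \label{plant}
\end{equation}
with $A\in\mathbb{R}^{n\times n}$, $C\in\mathbb{R}^{p\times n}$ and $\Phi$ continuous. Admissible inputs $u$ are measurable and locally bounded. Solutions are locally absolutely continuous, and relations involving time derivatives hold almost everywhere.

In the following definitions, $e=x-\hat x$ and $\Delta=\Phi(x,u)-\Phi(\hat x,u)$. The constants may have either sign and do not depend on $x$, $\hat x$ or $u$.

\medskip
\textbf{Definition 1.} \cite{Hairer} The function $\Phi$ is \emph{one-sided Lipschitz} on $\mathcal{D}\subseteq\mathbb{R}^n$ with constant $\rho$ if
\begin{equation}
e^T\Delta\le\rho\|e\|^2 \label{osl}
\end{equation}
for all $x,\hat x\in\mathcal{D}$ and all admissible input values.

\medskip
\textbf{Definition 2.} \cite{AM} The function $\Phi$ is \emph{quadratically inner-bounded} on $\widetilde{\mathcal{D}}\subseteq\mathbb{R}^n$ with constants $\beta,\gamma$ if
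\begin{equation}
\|\Delta\|^2\le\beta\|e\|^2+\gamma\,e^T\Delta \label{qib}
\end{equation}
for all $x,\hat x\in\widetilde{\mathcal{D}}$ and all admissible input values.

\medskip
As in \cite{AM}, the problem is to estimate $x$ from $u$ and $y$ in the operating region $\Omega=\mathcal{D}\cap\widetilde{\mathcal{D}}$, where both inequalities are available.

\section{Observer Structure}

For a gain $L\in\mathbb{R}^{n\times p}$, the observer is
\begin{equation}
\dot{\hat x}=A\hat x+\Phi(\hat x,u)+L(y-C\hat x). \label{observer}
\end{equation}
Put $F=A-LC$. The error satisfies $\dot e=Fe+\Delta$. For symmetric $P$, the function $V=e^TPe$ therefore has derivative
\begin{equation}
\dot V=e^T(F^TP+PF)e+2e^TP\Delta. \label{Vdot}
\end{equation}
When $P=I$, the last term is bounded directly by \eqref{osl}, as noted in \cite[Section III-B]{AM}. We treat a general $P$ as a perturbation of this case.

\section{Main Results}

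The hypotheses below are those of \cite[Theorem 1]{AM}. The conclusion there is asymptotic stability, which we state in a quantitative form.

\medskip
\textbf{Theorem 1.} Let $\Phi$ satisfy \eqref{osl} and \eqref{qib} on $\Omega$. Suppose that a gain $L$, symmetric matrices $P>0$ and $Q$, and a scalar $\alpha>0$ satisfy
\begin{align}
&F^TP+PF\le-Q, \label{H1}\\
&\xi\lambda_{\max}(P)-\lambda_{\min}(P)<\alpha\lambda_{\min}(Q), \label{H2}\\
&\gamma+2\alpha>0, \label{H3}\\
&\kappa(P)(\alpha^2-1)<\alpha^2, \label{H4}
\end{align}
where $F=A-LC$ and $\xi=\beta+1+\rho(\gamma+2\alpha)$. Then there is a constant $c>0$, independent of the trajectories and the input, such that
\begin{equation}
\|e(t)\|\le\sqrt{\kappa(P)}\,\exp(-ct)\,\|e(0)\| \label{decay}
\end{equation}
for as long as $x$ and $\hat x$ remain in $\Omega$.

\medskip
\textbf{Proof:} The hypotheses are unchanged when $P$ and $Q$ are divided by $\lambda_{\max}(P)$. So assume $\lambda_{\max}(P)=1$, and put $\delta=\|P-I\|=1-\lambda_{\min}(P)$. Writing $P=I+(P-I)$, we get
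\begin{align*}
2\alpha\,e^TP\Delta
&\le 2\alpha\,e^T\Delta+2\alpha\delta\|e\|\|\Delta\|
 &&\text{by Cauchy--Schwarz}\\
&\le 2\alpha\,e^T\Delta+\|\Delta\|^2+\alpha^2\delta^2\|e\|^2
 &&\text{by } 2ab\le a^2+b^2\\
&\le(\gamma+2\alpha)\,e^T\Delta+(\beta+\alpha^2\delta^2)\|e\|^2
 &&\text{by \eqref{qib}}\\
&\le(\xi-1+\alpha^2\delta^2)\|e\|^2
 &&\text{by \eqref{osl} and \eqref{H3}.}
\end{align*}
With \eqref{Vdot} and \eqref{H1}, this gives
\begin{equation}
\alpha\dot V\le-(g-\alpha^2\delta^2)\|e\|^2,
\qquad\text{where } g=\alpha\lambda_{\min}(Q)-\xi+1. \label{key}
\end{equation}
Now \eqref{H2} says $\delta<g$ and \eqref{H4} says $\alpha^2\delta<1$. Hence $\alpha^2\delta^2\le\delta<g$, and $c=(g-\alpha^2\delta^2)/(2\alpha)$ is positive. Since $\lambda_{\min}(P)\|e\|^2\le V\le\|e\|^2$, we obtain $\dot V\le-2cV$, and integration gives \eqref{decay}. $\blacksquare$

\medskip
\textbf{Remark 1.} Estimate \eqref{decay} contains the stability assertion of \cite{AM}, which is likewise made within the operating region. The usual global and local readings follow at once.

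Suppose first that $\Omega=\mathbb{R}^n$. Inequality \eqref{qib} can be written $\|\Delta-\frac{\gamma}{2}e\|^2\le(\beta+\frac{\gamma^2}{4})\|e\|^2$, so $\Phi$ is globally Lipschitz in $x$, uniformly in $u$ (cf.\ \cite{Nugroho}). All solutions then exist for $t\ge0$, and \eqref{decay} is global exponential stability.

For general $\Omega$, suppose that the closed ball of radius $r$ about $x(t)$ lies in $\Omega$ for all $t\ge0$. If $\sqrt{\kappa(P)}\|e(0)\|<r$, then \eqref{decay} rules out a first time at which $\|e\|=r$. Thus $\hat x$ exists and stays in $\Omega$ for all $t\ge0$, and \eqref{decay} is local exponential stability.

\medskip
The derivation of \eqref{key} used neither \eqref{H2} nor \eqref{H4}, and it allows equality in \eqref{H3}. We have therefore also proved the following.

\medskip
\textbf{Corollary 1.} Let $\Phi$ satisfy \eqref{osl} and \eqref{qib} on $\Omega$. Let \eqref{H1} hold with $P>0$ and $\lambda_{\max}(P)=1$, and put $\delta=1-\lambda_{\min}(P)$. If $\alpha>0$, $\gamma+2\alpha\ge0$ and
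\begin{equation}
\alpha^2\delta^2<g=\alpha\lambda_{\min}(Q)-\xi+1, \label{single}
\end{equation}
then \eqref{decay} holds with $c=(g-\alpha^2\delta^2)/(2\alpha)$ for as long as $x$ and $\hat x$ remain in $\Omega$.

\medskip
\textbf{Remark 2.} Condition \eqref{single} is the form of \eqref{H2} and \eqref{H4} that does not depend on the unit of time. A change of that unit multiplies $A$, $L$, $\Phi$, $\rho$ and $\gamma$ by some $s>0$, and $\beta$ by $s^2$. If $Q$ and $\alpha$ are also multiplied by $s$, then \eqref{H1} and \eqref{H3} are unaffected, while \eqref{H2} and \eqref{H4} become $\delta<s^2g$ and $s^2\alpha^2\delta<1$. These two inequalities hold for some $s$ exactly when \eqref{single} holds.

\subsection{Relation to earlier proofs}

The proof in \cite{AM} starts from the identity
\[
2\alpha\,e^TP\Delta=(e+\alpha\Delta)^TP(e+\alpha\Delta)-e^TPe-\alpha^2\Delta^TP\Delta .
\]
It bounds the first square using $\lambda_{\max}(P)$ and recasts \eqref{qib} as an estimate for $\|e+\alpha\Delta\|^2$. It bounds the third square using $\lambda_{\min}(P)$, collects the remaining multiples of $\|\Delta\|^2$, and discards them by \eqref{H4}. The second square is carried into a matrix inequality, which is settled by an eigenvalue bound for a sum of symmetric matrices. The first two lines of our chain take the place of these steps, and no multiple of $\|\Delta\|^2$ is left over. We retain from \cite{AM} the Lyapunov function and the use of \eqref{osl} with weight $\gamma+2\alpha$. The two elementary inequalities we use are standard in the Lipschitz theory \cite{Thau,Raghavan,Rajamani}; here they are applied to $P-I$ instead of $P$.

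The other available route is the multiplier method of \cite{ZhangLMI,ZhangRiccati}, an instance of the S-procedure \cite{Boyd}; see also \cite{Acikmese}. For a fixed gain, it asks for $\epsilon_1,\epsilon_2>0$ such that
\begin{equation}
\begin{bmatrix}
F^TP+PF+(\epsilon_1\rho+\epsilon_2\beta)I & P+\frac{\gamma\epsilon_2-\epsilon_1}{2}I\\[1mm]
P+\frac{\gamma\epsilon_2-\epsilon_1}{2}I & -\epsilon_2I
\end{bmatrix}<0. \label{multiplier}
\end{equation}
To prove Theorem 1 this way, one must show both that \eqref{multiplier} implies stability and that \eqref{H1}--\eqref{H4} imply \eqref{multiplier}. For the second part, one can normalize $P$, choose $\epsilon_1=2+\gamma/\alpha$ and $\epsilon_2=1/\alpha$, and bound the Schur complement:
\[
F^TP+PF+\frac{\xi-1}{\alpha}I+\alpha(P-I)^2\le-\frac{g-\alpha^2\delta^2}{\alpha}I.
\]
Our proof reaches the same constant without the intermediate criterion. This calculation also shows that, when $\gamma+2\alpha>0$, Corollary 1 certifies no gain beyond those certified by \eqref{multiplier}. Our contribution is the direct proof.

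We have taken the form of \eqref{multiplier} from the account of \cite{ZhangRiccati} in \cite[eq.\ (5)]{Nugroho}, as the full texts of \cite{ZhangLMI,ZhangRiccati} were not available to us. The reduction just described is our reconstruction, and we claim no priority for the choice of multipliers.

\subsection{LMI formulation}

The LMI criterion \cite[Corollary 1]{AM} was originally derived through singular value estimates and a Schur complement. It already follows from the case $P=I$ of Theorem 1, and its additional constraint $\lambda>1-1/\alpha^2$ is not needed.

\medskip
\textbf{Corollary 2.} Let $\Phi$ satisfy \eqref{osl} and \eqref{qib} on $\Omega$. Suppose that $\alpha>0$, $\gamma+2\alpha>0$, $\lambda\le1$ and
\begin{equation}
\begin{bmatrix}
\frac{\lambda-\xi}{2\alpha}I & F^T\\[1mm]
F & \frac{\lambda-\xi}{2\alpha}I
\end{bmatrix}>0. \label{lmi}
\end{equation}
Then the conclusion of Theorem 1 holds with $P=I$.

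\medskip
\textbf{Proof:} Take $P=I$ and $Q=-(F+F^T)$, so that \eqref{H1}, \eqref{H3} and \eqref{H4} hold. For a unit vector $v$, evaluating \eqref{lmi} at $(v,-v)$ gives $\alpha\,v^TQv>\xi-\lambda\ge\xi-1$. This proves \eqref{H2}. $\blacksquare$

\section{Illustrative Examples}

The first example satisfies \eqref{single}, although \eqref{H1}--\eqref{H4} have no solution with the same constants $\rho,\beta,\gamma$. The second shows that \eqref{single} is tight.

\medskip
\textbf{Example 1.} Let
\[
A=\begin{bmatrix}0&4\\0&2\end{bmatrix},\qquad
C=\begin{bmatrix}1&0\end{bmatrix},\qquad
\Phi(x)=\begin{bmatrix}\sin x_1-3x_1\\ \sin x_2-3x_2\end{bmatrix}.
\]
Since $\|\Delta+3e\|\le\|e\|$, inequalities \eqref{osl} and \eqref{qib} hold on $\mathbb{R}^2$ with $\rho=-2$, $\beta=-8$ and $\gamma=-6$. Thus $\xi=5-4\alpha$. Choose
\[
L=\begin{bmatrix}2\\4\end{bmatrix},\qquad
P=\frac14\begin{bmatrix}3&-1\\-1&3\end{bmatrix},\qquad
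Q=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad \alpha=4.
\]
Then \eqref{H1} holds with equality, $\lambda_{\max}(P)=1$, $\delta=1/2$ and $\gamma+2\alpha=2$. Also $g=8>4=\alpha^2\delta^2$. Corollary 1 gives
\[
\|e(t)\|\le\sqrt2\,\exp(-t/2)\,\|e(0)\|
\]
for all initial states. Here $Q$ is indefinite, and $F$ has trace zero and so is not Hurwitz.

Now suppose that some $L,P,Q,\alpha$ satisfied \eqref{H1}--\eqref{H4} with these constants, normalized so that $\lambda_{\max}(P)=1$. Then $\alpha>3$ and $\delta<1/\alpha^2$. For $v=[0\ \ 1]^T$ we have $Fv=[4\ \ 2]^T$ whatever the gain, so
\[
\lambda_{\min}(Q)\le-2v^TPFv\le-2v^TFv+2\delta\|Fv\|=-4+4\sqrt5\,\delta .
\]
It follows that $g\le4\sqrt5\,\alpha\delta-4<4\sqrt5/3-4<0$, which contradicts \eqref{H2}.

\medskip
\textbf{Example 2.} Fix $\alpha>0$ and $0<\delta<1$, and put $k=\alpha\delta$. Take $\Phi(x)=-kx$ on $\mathbb{R}^2$, with $\rho=-k$, $\beta=k^2$ and $\gamma=0$. Let $L=0$ and
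\[
A=\begin{bmatrix}k(1-\delta)&0\\0&k\end{bmatrix},\qquad
P=\begin{bmatrix}1&0\\0&1-\delta\end{bmatrix},\qquad
Q=-2k(1-\delta)I.
\]
Then \eqref{H1} and \eqref{H3} hold, and
\[
g=-2\alpha k(1-\delta)-k^2+2\alpha k=\alpha^2\delta^2 .
\]
The second component of the error is constant, so the error dynamics is not asymptotically stable. Hence equality cannot be allowed in \eqref{single}, and $\alpha^2\delta^2$ cannot be replaced there by anything smaller that depends only on $\alpha$ and $\delta$.

\section{Conclusions}

The observer theorem of Abbaszadeh and Marquez follows from comparing the normalized Lyapunov matrix with the identity. Under the original one-sided Lipschitz and quadratic inner-boundedness assumptions, one chain of scalar inequalities gives exponential decay of the error within the operating region. The two eigenvalue conditions of the theorem enter only through their consequence $\alpha^2\delta^2<g$, which is sufficient in their place.

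\end{document}
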